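# What a Byzantine Client Can Read: Recovering Local Gradients from ℓ₁-Penalized Aggregation with Variance Reduction

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Norm-penalized aggregation limits how far Byzantine clients can move the server's model. We ask what they can learn from that model. For AsynRSA-VR with the ℓ₁ penalty, the broadcast reveals only a sum of one-bit votes in each coordinate. We show that, under full participation and with a small step size, one Byzantine client sending Gaussian noise can nevertheless recover the unordered values of all initial local gradients in every coordinate. For almost all gradients the error after T rounds is O(1/T), whatever the sampling variance. A passive observer needs only polynomially many rounds and operations to confine these values to a set of arbitrarily small measure. The server is honest, so secure aggregation does not prevent either attack. We also show that the rate 1/T is impossible without variance reduction.**

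## I. Introduction

Distributed learning is expected to withstand malicious clients while keeping local data private. Regularization is an established route to the first goal. Following total variation consensus [1], RSA [2] ties each local model to the server's model by a norm penalty. Zhu et al. [3] added random participation and SAGA [4], obtaining AsynRSA-VR. These works bound the damage that Byzantine clients can cause. However, those clients also receive the server's model in every round. What does it tell them about the regular clients?

One might expect it to reveal only the aggregate gradient. With the ℓ₁ penalty the server uses only a sum of signs, and the regular clients' penalty terms cancel when all models are added. The best-known attacks on aggregated updates need additional leverage. So et al. [5] and Lam et al. [6] exploit changes in the set of participants, and the defense in [5] is to make clients participate together. The attacks in [7], [8] use a malicious server. Among sign-based methods, DP-RSA [9] protects individual votes from the server, and [10] shows empirically that signSGD tallies expose label counts. To our knowledge, no recovery guarantee is known for the broadcast of RSA.

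The closest mathematical result is due to Graham and O'Bryant [11]. They show that the infinite sequence $\sum_i\lfloor k\beta_i+\gamma_i\rfloor$ determines rationally independent slopes $\beta_i$, up to order and integer shifts. This corresponds to a server that does not react to the votes, and their proof uses the resulting asymptotic independence of the summands. In RSA each tally moves the threshold of every later vote, so that argument is unavailable. Input multisets can also be computed from tallies by agents who cooperate for that purpose [12], which our regular clients do not.

**Our contributions.** We prove that a single randomized Byzantine vote makes this feedback system identifiable, with error O(1/T) and exponentially small failure probability. We then give a passive polynomial-time attack, which permits membership inference from one coordinate. Both results concern full participation, where the attacks of [5], [6] have nothing to exploit. Finally, we isolate the roles of variance reduction and of the nonsmooth penalty.

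## II. Problem Formulation and Algorithm Design

There are $r$ regular clients and $q$ Byzantine clients, and $n=r+q$. We run Algorithm 1 of [3] with the ℓ₁ penalty, participation probability $\gamma=1$, step size $\alpha$ and penalty parameter $\lambda$. All regular models and the server's model start at $x^0$, where the SAGA tables are initialized.

Fix one of the $d$ coordinates. A client *votes* 1 if its submitted model is at least the server's in that coordinate, and 0 otherwise. This also fixes the subgradient at a tie. Let $b_i^k$ be the vote of regular client $i$, let $z^k$ count the Byzantine votes equal to 1, and put
$$B^k=\sum_{i=1}^r b_i^k,\qquad m^k=B^k+z^k .$$
With $g_i^k$ the SAGA gradient, the updates in this coordinate are
$$x_i^{k+1}=x_i^k-\alpha\big(g_i^k+\lambda(2b_i^k-1)\big),\qquad x_0^{k+1}=x_0^k-\alpha\big(\nabla f_0(x_0^k)-\lambda(2m^k-n)\big).\tag{1}$$

The *observer* knows $f_0,\alpha,\lambda,r,q$, the broadcasts and the Byzantine messages. By (1), it knows $m^k$ and the *tally* $B^k$. Let $g_i$ be the chosen coordinate of $\nabla f_i(x^0)$. The observer seeks $g_1,\dots,g_r$, or equivalently the *slopes*
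$$\beta_i=\frac{g_0-g_i}{2\lambda}+\frac{n+1}{2}.\tag{2}$$
Given a bound $|g_i|\le a\lambda$, these lie in a known closed interval $I$ of length $a$.

If the gradients are held at their initial values, then $y=(x_i-x_0)/(2\alpha\lambda)$ obeys
$$y^{k+1}=y^k+\beta-b^k-m^k,\qquad b^k=\mathbf 1\{y^k\ge0\},\tag{3}$$
with $\beta=\beta_i$ and $y^0=0$. These $r$ recursions, together with $m^k=B^k+z^k$, form the *frozen system*.

Knowing the input $(m^k)$, the observer can run (3) from $y^0=0$ for any $\beta\in I$. We call this a *test client* and write its votes as $b^k(\beta)$. A *$t$-cell* is a maximal subset of $I$ on which $b^0,\dots,b^{t-1}$ are constant.

On a $k$-cell, $y^k$ equals $k\beta$ minus a fixed integer. By induction, cells are intervals, and round $k$ splits a cell only at a multiple of $1/k$. Cutting $I$ at all fractions with denominator below $T$ gives at most $T^2$ left-closed pieces, called *atoms*. For every input, each $T$-cell is a union of atoms.

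Let $\|x\|_{\mathbb T}$ denote the distance from $x$ to the nearest integer.

**Algorithm 1** (Reconstruction)

1. Search over $r$-tuples of atoms for $\beta'\in I^r$ with $\sum_j b^k(\beta'_j)=B^k$ for all $k<T$.
2. Convert $\beta'$ into gradient estimates $\hat g_1,\dots,\hat g_r$ by (2).

**Algorithm 2** (Localization; parameters $h$, a power of two $T_1$, and $T=T_1^2$)

1. Let $p$ be uniform on the atoms and let $E=\emptyset$.
2. For each $k<T$, predict the integer $\hat B^k$ nearest to $r\,\mathbb E_{\beta\sim p}\,b^k(\beta)$. If $\hat B^k\ne B^k$, add $k$ to $E$, multiply the weight of every atom voting 1 by $\exp\big(2\operatorname{sign}(B^k-\hat B^k)/r\big)$, and renormalize.
3. Output the union $\mathcal L$ of the sets $\{\beta\in I:\|k\beta\|_{\mathbb T}<16h\}$, $k\in E$, and of all $t$-cells of length at least $8h/t$, for $t=T_1,2T_1,4T_1,\dots,T$.

Step 2 is the standard multiplicative weights predictor [13]. We use only the times at which it errs.

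## III. Leakage Analysis

We make two assumptions. Neither convexity nor a variance bound is needed.

**Assumption 1.** *The sample losses and $f_0$ have $L$-Lipschitz gradients.*

**Assumption 2.** *For $i=0,\dots,r$ we have $\|\nabla f_i(x^0)\|_\infty\le a\lambda$, where $\theta:=1-2a-\frac{q}{r+1}>0$.*

When $q\le r$, Assumption 2 holds for all large $\lambda$. The following lemma reduces the stochastic algorithm to the frozen system.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Under any input generated by the frozen system, every test client satisfies $|y^k|\le W:=8n^2/\theta$.*

*(ii) Let $T\ge2$ and suppose that*
$$\eta:=8\alpha Ln\sqrt d\,T^2<\min_{i}\min_{1\le k<T}\|k\beta_i\|_{\mathbb T}.\tag{4}$$
*Then, for all sample choices and Byzantine messages, the votes of AsynRSA-VR in rounds $k<T$ equal those of the frozen system with the same $z^k$.*

*Proof.* See Appendix I. □

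**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $q\ge1$, and $1,\beta_1,\dots,\beta_r$ are linearly independent over $\mathbb Q$. Suppose that, given the past, $z^k$ takes each of the values 0 and 1 with probability at least $\rho>0$. There are $C,c>0$, depending only on the slopes and on $I,q,\rho$, such that whenever (4) holds, Algorithm 1 satisfies*
$$\max_{1\le i\le r}|\hat g_{(i)}-g_{(i)}|\le\frac{2\lambda}{T}$$
*with probability at least $1-Ce^{-cT}$. Here the subscript $(i)$ denotes sorted order.*

*Proof.* See Appendix II. □

**Remark 1.** The Gaussian attack tested in [3] meets the hypothesis, even for $q=1$, because under (4) the server stays within $\lambda/L$ of $x^0$. Almost all slope vectors are rationally independent. By the Borel–Cantelli lemma, almost all satisfy (4) for $\alpha\le c'T^{-4}$, with an instance-dependent $c'>0$. Moreover, Theorem 1 of [3] requires $\alpha\le 1/(24JL)$ when each client has $J$ samples. For fixed slopes and $T$, every step size it permits therefore satisfies (4) once $J$ is large.

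**Remark 2.** A union bound covers all coordinates that meet the hypotheses. In general the values can only be recovered as unordered lists. For losses $\frac12\|x\|^2+\langle v_i,x\rangle$, permuting the clients separately in each coordinate leaves the broadcast unchanged.

The constants in Theorem 1 come from compactness and are not explicit, and Algorithm 1 takes $T^{O(r)}$ operations. The next result has a weaker conclusion, but it is polynomial and needs no interference.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the slopes are independent, with densities at most $M$. Let $(z^k)$ be fixed in advance, with $q=0$ allowed. For every $\varepsilon\in(0,1)$ there are $h$ and $T=\operatorname{poly}(n,M,1/\theta,1/\varepsilon)$ with the following property. If*
$$\alpha\le\frac{\varepsilon}{32MLrn\sqrt d\,T^3},$$
*then Algorithm 2 uses $\operatorname{poly}(T)$ operations, its output $\mathcal L$ has measure at most $\varepsilon$, and $\mathcal L$ contains all $r$ slopes with probability at least $1-\varepsilon$.*

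*Proof.* See Appendix III. □

**Remark 3.** The slope of an independent non-participant with the same density bound falls in $\mathcal L$ with probability at most $M\varepsilon$. Thus one coordinate suffices to test whether a given data set took part in training. Tracing attacks on released means instead use a number of coordinates that grows with $r$ [14].

## IV. Comparison with Benchmarks

The comparisons in this section are analytical. We report no experiments.

### A. Gradient Averaging

Suppose the server averages gradients evaluated at its own model, and the losses are those of Remark 2. The whole broadcast is then a function of $\sum_i v_i$ and the Byzantine messages. For $r\ge2$, no number of rounds permits reconstruction.

### B. Without Variance Reduction

**Proposition 1.** *Let $d=1$ and $x^0=0$, and replace SAGA by plain sampling. Fix $\sigma>0$, $T$ and $g_1\ge\dots\ge g_r$, and put $\Delta=\sigma/(2\lceil\sqrt T\rceil)$. There are two instances with sampling variance at most $\sigma^2$ and gradients $(g_1,g_2,\dots)$ and $(g_1+\Delta,g_2,\dots)$ such that every $T$-round estimator of the largest gradient errs by at least $\Delta/2$ with probability above $1/4$ on one of them.*

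*Proof.* Let $J=4\lceil\sqrt T\rceil$. Give client 1 the sample losses $x^2/2+(g_1\pm\sigma)x$, with $J/2$ plus signs in one instance and $J/2+1$ in the other. Keep the other clients the same. The broadcast depends on the instance only through the $T$ sampled signs. Their Kullback–Leibler divergence is at most $4T/J^2\le1/4$. By Pinsker's inequality their total variation distance is below $1/2$, and Le Cam's two-point bound applies. □

### C. Smoothed Penalty

Huber penalties have been used for optimization purposes, for example in [15]. They also remove the leak from the frozen system.

**Proposition 2.** *Under Assumption 2, replace each sign by $(x_i-x_0)/\tau$ clipped to $[-1,1]$, where $\tau\ge(r+1)\alpha\lambda$. With frozen gradients, the broadcast depends on $g_1,\dots,g_r$ only through their mean $\bar g$.*

*Proof.* Let $s_i=(x_i-x_0)/\tau$ have mean $\bar s$, let $\kappa=\alpha\lambda/\tau$, and let $\zeta\in[-q,q]$ be the Byzantine contribution. While no regular client is clipped,
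$$\bar s^{+}=(1-\kappa(r+1))\bar s+\kappa\Big(\frac{g_0-\bar g}{\lambda}-\zeta\Big),\qquad (s_i-\bar s)^{+}=(1-\kappa)(s_i-\bar s)+\kappa\frac{\bar g-g_i}{\lambda}.$$
By induction, $|\bar s|\le\frac{2a+q}{r+1}$ and $|s_i-\bar s|\le\frac{2ar}{r+1}$. Hence $|s_i|\le1-\theta$, and clipping never occurs. The server sees the regular clients only through $\bar s$. □

## V. Conclusions

Bounding the influence of Byzantine clients does not bound what they learn. With the ℓ₁ penalty and variance reduction, the fluctuations of the broadcast encode every local gradient value. Our results concern the start of training with a small step size, and they do not establish an attack at the parameters used in the experiments of [3]. We have not proved full reconstruction in polynomially many rounds, and the case of hidden random participation remains open.

## Appendix I
## Proof of Lemma 1

**Bounding the frozen system.** Put $v_i=x_i/(2\alpha\lambda)$ and $a_i=g_i/\lambda$ for $i=0,\dots,r$. Put $s_i=2b_i-1$ and $\zeta=2z-q$. The increments of the $v_i$ are
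$$\delta_i=-\tfrac12(a_i+s_i)\quad(i\ge1),\qquad \delta_0=\tfrac12\Big(-a_0+\sum_{i\ge1} s_i+\zeta\Big),$$
so $\|\delta\|^2\le2n^2$. Let $\bar v$ be the mean of $v_0,\dots,v_r$, and let $\Phi=\sum_{i\ge0}(v_i-\bar v)^2$. With $y_i=v_i-v_0$,
$$2\sum_{i\ge0}(v_i-\bar v)\delta_i=-\sum_{i\ge1}(|y_i|+a_iy_i)+\frac{\sum_{i\ge0}a_i-\zeta}{r+1}\sum_{i\ge1}y_i\le-\theta\sum_{i\ge1}|y_i|\le-\theta\sqrt\Phi .$$
Thus $\Phi$ cannot increase when $\sqrt\Phi\ge2n^2/\theta$. Since $\sqrt\Phi$ starts at 0 and grows by at most $\sqrt2\,n$ per round, we have $|v_0-\bar v|\le\sqrt\Phi\le3.5n^2/\theta$.

Relative to $\bar v$, a test client with sign $s$ moves by $-s/2$ plus a term of size at most $(1-\theta)/2$. It therefore steps toward $\bar v$ whenever it is farther away than $3.5n^2/\theta$, and its steps are shorter than 1. Hence $|y^k|\le7n^2/\theta+1\le W$.

**Comparing with AsynRSA-VR.** Let $R$ be the largest distance from $x^0$ of a regular or server model up to round $T$. SAGA table points are earlier models, so the corrected gradient is within $3LR$ of $\nabla f_i(x^0)$. Consequently,
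$$R\le\alpha T\big(3LR+2n\lambda\sqrt d\big).$$
Condition (4) gives $\eta<1/2$, so $3\alpha LT<1/2$ and $R\le4\alpha Tn\lambda\sqrt d\le\lambda/L$.

While the votes agree, the actual and frozen values of $y_i^k$ differ by at most $T\cdot4LR/(2\lambda)\le\eta$. For $1\le k<T$, the frozen value is congruent to $k\beta_i$ modulo 1, so its magnitude exceeds $\eta$. The votes agree in round 0, and hence in all rounds $k<T$. □

## Appendix II
## Proof of Theorem 1

We say that client $i$ is *masked* in round $k$ if $z^k=1-b_i^k$. In that case
$$m^k=1+\sum_{l\ne i}b_l^k,\tag{5}$$
so client $i$ has no effect on the server. A random attacker occasionally masks a client for many consecutive rounds. We show that such stretches identify its slope.

**Lemma 2.** *Let $1,\beta_1,\dots,\beta_r$ be rationally independent, and fix $i$. Let $(y^k)_{k\ge0}$ and $(y'^k)_{k\ge0}$ be bounded sequences in $\mathbb R^r$ without zero entries. Suppose they follow (3) from arbitrary initial states, with slopes $\beta$ and $\beta'$ and the common input (5). If their tallies always agree, then $\beta'_j=\beta_i$ and $y_j'^0-y_i^0\in\mathbb Z$ for some $j$.*

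*Proof.* We view the dynamics as a lift of a torus rotation, as is customary for sigma-delta modulators [16].

**The limit set.** Put $Z_k=(y^k,y'^k)$. Let $H$ be the closure of the group generated by $\mathbb Z^{2r}$ and $(\beta,\beta')$. It is a discrete union of translates of a subspace $V$. By Kronecker's theorem, the coordinates $y_1,\dots,y_r$ are linearly independent functionals on $V$.

All interiors below are taken in $Z_0+H$. Let $X$ be the compact set of limit points of $(Z_k)$, and let $U$ be its interior. Modulo $\mathbb Z^{2r}$, every tail of the sequence is dense in $Z_0+H$. Thus $X+\mathbb Z^{2r}=Z_0+H$, and Baire's theorem gives $U\ne\emptyset$.

Call a point *regular* if it has no zero coordinate. Near a regular point, the one-round map $F$ is a translation by an element of $H$. Hence regular points of $X$ have equal tallies, and $F$ maps regular points of $U$ into $U$.

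A coordinate that is identically zero on $V$ has rational slope. It takes finitely many values along the sequence, so it never vanishes on $X$. Call two of the remaining coordinates *parallel* if they are proportional on $V$. Then:

(J) *If a coordinate vanishes at a point of $U$, so does another coordinate parallel to it.*

Otherwise we could cross its zero hyperplane at a nearby point where no other coordinate vanishes. Exactly one vote would change, contradicting the equality of tallies.

**Growth of segments.** Let $0\ne e\in V$, and let $O$ be the interior of $X$ or of $X+\mathbb Ze$. We claim:

(S) *Suppose that, for every closed interval $A\ni0$ and every $k$, the inclusion $Z_k+Ae\subset O$ implies $Z_{k+1}+Ae\subset O$. Then for every $\ell$ we have $Z_k+[-\ell,\ell]e\subset O$ for all large $k$.*

Indeed, suppose $O$ contains a translate of $[0,\ell]e$. The sets $\{Z:Z+[0,\ell]e\subset O\}$ and $\{Z:Z+[-\ell,0]e\subset O\}$ are open and meet $X$. The sequence enters both and never leaves them, so $Z_k+[-\ell,\ell]e\subset O$ eventually. Starting from a small $\ell$ and doubling proves (S).

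The system $y$ is autonomous by (5). The same construction applies to any of its bounded regular orbits, with $H=\mathbb R^r$. Every such orbit satisfies
$$\inf_k|y_l^k|=0\quad\text{for every }l.\tag{6}$$
Otherwise its limit set would miss $\{y_l=0\}$. Segments in the direction of the $l$-th axis would then be translated rigidly, and (S) would contradict boundedness.

**Pairing the coordinates.** Suppose that $y_l$ is parallel to no primed coordinate. By (J), $U$ misses $\{y_l=0\}$. Choose $e\in V$ with $y_l(e)=1$ and all other unprimed coordinates zero.

For a coordinate that is not identically zero on $V$, an iterate $F^kZ$ can vanish in that coordinate only if $Z$ lies on one of countably many hyperplanes, which we call critical. Almost every $Z\in U$ has two properties:

- It lies on no critical hyperplane.
- The line $Z+\mathbb Re$ meets no intersection of a critical hyperplane of $y_l$ with one of a primed coordinate.

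The second property holds because these intersections have codimension two. Fix such a $Z$. Its orbit is regular and stays in $U$.

Choose $\epsilon>0$ with $Z+[-\epsilon,\epsilon]e\subset U$. By (6), there is a first $k$ with $|y_l(F^kZ)|<\epsilon$. Put $Z^*=Z-y_l(F^kZ)e$. Before time $k$, the unprimed coordinates of its iterates have the same strict signs as those of $Z$. The point $Z^*$ lies on a critical hyperplane of $y_l$, so it lies on none of a primed coordinate. By induction its iterates before time $k$ are regular. Therefore $F^kZ^*\in U$ and $y_l(F^kZ^*)=0$, a contradiction.

Since the $y_l$ are independent on $V$, we can now relabel so that $y'_l=\kappa_ly_l$ on $V$ for every $l$. The quantity $\sum_l(y'_l-y_l)$ is bounded and changes by $\sum_l(\beta'_l-\beta_l)$ in each round. It is therefore constant along the sequence, and hence on $U$. This gives $\sum_l(\kappa_l-1)y_l=0$ on $V$, so every $\kappa_l$ equals 1 and $V=\{y=y'\}$.

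By (J), $y_i$ and $y'_i$ vanish together on $U$. From now on let $e\in V$ have entries 1 at $y_i$ and $y'_i$, and 0 elsewhere. If $U$ missed $\{y_i=0\}$, then (S) with $O=U$ would contradict boundedness. So $y_i=y'_i=0$ at some point of $U$. The difference $y'_i-y_i$ is locally constant on $Z_0+H$, and therefore
$$D^k:=y_i'^k-y_i^k=0\quad\text{for infinitely many }k.\tag{7}$$

**Using the mask.** Equality of the tallies gives
$$\chi^k:=b_i'^k-b_i^k=\sum_{l\ne i}(b_l^k-b_l'^k).$$
Together with (5), this shows that $Z_{k+1}-Z_k$ is determined, modulo $\mathbb Ze$, by the signs of the other $2r-2$ coordinates. Passing to limit points, the corresponding translation maps each point of $X+\mathbb Ze$ having those strict signs into $X+\mathbb Ze$. These signs do not change along $e$, so (S) applies to the interior of $X+\mathbb Ze$.

Thus, for large $k$, the line $Z_k+\mathbb Re$ contains points of $X$ with every value of $y_i$ modulo 1. All of them have $y'_i-y_i=D^k$, and the regular ones have $b'_i-b_i=\chi^k$. If $\chi^k=1$, the regular ones satisfy $-D^k<y_i<0$, which forces $D^k\ge1$. Likewise, $\chi^k=-1$ forces $D^k\le-1$.

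Let $t=\beta'_i-\beta_i$, so that $D^{k+1}=D^k+t-\chi^k$. If $t>0$, then for large $k$ the inequality $D^k\ge0$ implies $D^{k+1}\ge t$. This contradicts (7). The case $t<0$ is symmetric. Hence $t=0$, and (7) gives $D^0\in\mathbb Z$. □

**Lemma 3.** *Fix $\beta$ as in Lemma 2. For every $\epsilon>0$ there is $N$ with the following property. Let $y,y'$ follow (3) for $N$ rounds with slopes $\beta$ and $\beta'\in I^r$, input (5), equal tallies and entries in $[-W,W]$. Then some $j$ satisfies $|\beta'_j-\beta_i|<\epsilon$ and $\|y_j'^0-y_i^0\|_{\mathbb T}<\epsilon$.*

*Proof.* Take counterexamples with $N\to\infty$. Pass to a subsequence along which $i$, the slopes, the initial states and each vote converge. The limit is a bounded infinite trajectory with equal tallies, whose votes obey (3) except possibly at zeros.

A coordinate with irrational slope is zero at most once. Consider one with rational slope. On any fixed time range, the difference between a late approximant and the limit is affine in $k$, and its sign decides the votes at zeros. These votes are therefore monotone in $k$, hence eventually constant. The coordinate takes finitely many values, so a small constant shift removes its late zeros without changing its late votes.

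Lemma 2 now applies to a tail. It gives $j$ with $\beta'_j=\beta_i$. This slope is irrational, so coordinate $j$ was not shifted, and $y'_j-y_i$ is an integer at all times. This contradicts the choice of counterexamples. □

**Obtaining the rate.** By Lemma 1 we may work with the frozen system. By enlarging $C$ we may assume $T\ge8$. Choose $\epsilon\le1/8$ so that the intervals $(\beta_i-\epsilon,\beta_i+\epsilon)$ are disjoint, and take $N$ from Lemma 3. Call $k\le T-N$ an *$i$-probe* if client $i$ is masked in rounds $k,\dots,k+N-1$. Given the past, this has probability at least $\rho^N$.

Consider the grid $G=\{j/(8T):8\le j\le T\}$. For $x\in G$, the points $kx$ with $k<T$ traverse $\lfloor Tx\rfloor\ge Tx/2$ unit intervals. The middle half of each contains at least $1/(2x)-1\ge3/(8x)$ of them. So at least $T/6$ indices satisfy $\|kx\|_{\mathbb T}\ge1/4$, and among them are the starting points of at least $T/(6N)-1$ disjoint blocks of length $N$ in $[0,T)$. Except with probability
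$$rT\,(1-\rho^N)^{T/(6N)-1}\le Ce^{-cT},$$
every pair $(i,x)$ therefore has an $i$-probe $k$ with $\|kx\|_{\mathbb T}\ge1/4$.

On this event, let $\beta'$ be any output of Algorithm 1. Its test clients are bounded by $W$. Applying Lemma 3 at an $i$-probe $k$ gives $j$ with
$$|\beta'_j-\beta_i|<\epsilon,\qquad\|k(\beta'_j-\beta_i)\|_{\mathbb T}<\epsilon.\tag{8}$$
Each of the $r$ disjoint intervals thus contains exactly one entry of $\beta'$, so $j$ does not depend on the probe.

If $|\beta'_j-\beta_i|>1/T$, round this number down to $x\in G$ and use the probe for $(i,x)$. Then $\|k(\beta'_j-\beta_i)\|_{\mathbb T}>1/4-1/8\ge\epsilon$, contradicting (8). Hence all slopes are matched to within $1/T$, and (2) completes the proof. □

## Appendix III
## Proof of Theorem 2

We first analyze the frozen system. All implied constants are absolute.

**Lemma 4.** *Let $h<1/2$, and let $t\ge(W/h)^6$ be even. For any input generated by the frozen system, the $t$-cells of length at least $8h/t$ have total length $O(h)$.*

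*Proof.* Define functions of $\beta\in I$ by $u^0=1$ and
$$u^{k+1}=u^k-\min\{1,\max\{0,u^k\}\}+\beta-m^k .$$
By induction, every test client satisfies $y^k\in[u^k-1,u^k)$. The inductive step is immediate if $u^k\le0$ or $u^k\ge1$. In the remaining case it follows from $y^k-b^k\in[-1,0)$.

Each $u^k$ is continuous, nondecreasing and piecewise linear. In particular, $K_k=\{\beta:0<u^k<1\}$ is an interval. Almost everywhere, the derivative $A^k$ of $u^k$ satisfies $A^{k+1}=1$ on $K_k$ and $A^{k+1}=A^k+1$ elsewhere. Lemma 1 gives $\int_IA^k\le3W$.

In the rest of this proof, $k$ ranges over $t/2\le k<t$. Put $\nu=\sum_k\mathbf 1_{K_k}$. The indices split into at most $\nu+1$ runs, along each of which $A^k$ is at least $1,2,3,\dots$. By the Cauchy–Schwarz inequality, $\sum_kA^k\ge t^2/(8(\nu+1))$. Markov's inequality then gives
$$\nu\ge\frac{ht}{24W}\quad\text{outside a set of measure }h.\tag{9}$$

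Let $\psi(x)=\max\{0,1-\|x\|_{\mathbb T}/h\}$ and $\Psi(\beta)=\sum_k\mathbf 1_{K_k}(\beta)\psi(k\beta)$. Each $K_k\cap K_{k'}$ is an interval. Hence, for every integer $j\ne0$,
$$\int_I\Big|\sum_k\mathbf 1_{K_k}(\beta)e^{2\pi \mathrm{i}jk\beta}\Big|^2d\beta\le t+\sum_{k\ne k'}\frac1{\pi|k-k'|}=O(t\log t).$$
The function $\psi$ has mean $h$, and its Fourier coefficients are nonnegative with sum 1. Thus $\|\Psi-h\nu\|_2^2=O(t\log t)$. By (9) and Chebyshev's inequality,
$$|\{\Psi=0\}|\le h+O\Big(\frac{W^2\log t}{h^4t}\Big)=O(h).$$

Suppose that $\beta$ is farther than $2h/t$ from the ends of its $t$-cell and from the ends of every $K_k$. We claim that $\Psi(\beta)=0$. Otherwise some fraction $j/k$ lies in $K_k$ and in the interior of the cell. At this fraction, $y^k$ is an integer in $[u^k-1,u^k)\subset(-1,1)$, so $y^k=0$. The vote $b^k$ then changes inside the cell, which is impossible.

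The excluded neighborhoods of the ends of the $K_k$ have total length at most $4h$. A cell of length at least $8h/t$ has at least half of its length farther than $2h/t$ from its own ends. The lemma follows. □

Let $T_1$ be the least power of two with $T_1\ge(W/h)^6$.

**Bounding the size of $\mathcal L$.** Let $p^*$ be the empirical distribution of the true slopes on the atoms, so that $B^k=r\,\mathbb E_{p^*}b^k$. At a mistake, $|\mathbb E_{p^*}b^k-\mathbb E_pb^k|\ge1/(2r)$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(p^*\|p)$ by at least
$$\frac2r\cdot\frac1{2r}-\frac18\Big(\frac2r\Big)^2=\frac1{2r^2}.$$
The initial divergence is at most $2\ln T$, so $|E|\le4r^2\ln T$. Round 0 is never a mistake, and each other mistake adds measure at most $32h$. Together with Lemma 4, this gives $|\mathcal L|=O(hr^2\log T)$.

**Bounding the probability of escape.** Fix all slopes except $\beta_i$. Two values of $\beta_i$ produce the same inputs and tallies until client $i$ first votes differently, and they produce the same prediction in that round. The values sharing the first $t$ votes with $\beta_i$ therefore form its $t$-cell under its own input. These cells partition $I$ into at most $t^2$ intervals.

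Say that a value *escapes* if it lies outside the set $\mathcal L$ of its own run. By Step 3 of Algorithm 2, its $T$-cell is then shorter than $8h/T$, and its $k$-cell is shorter than $16h/k$ for $T_1\le k<T$. If that $k$-cell splits in round $k$, it splits at a multiple of $1/k$. Then $\|k\beta_i\|_{\mathbb T}<16h$, so escape forces $k\notin E$.

Suppose two escaping values share a $T_1$-cell and first vote differently in a round $k<T$. Their predictions coincide and their tallies differ by one, yet neither run makes a mistake in that round. This is impossible. Hence the escaping values in each $T_1$-cell lie in a single $T$-cell, and all escaping values have total measure at most $T_1^2\cdot8h/T=8h$. By independence and a union bound, some slope escapes with probability at most $8hMr$.

**Choosing the parameters.** Condition (4) fails with probability at most $2MrT\eta\le\varepsilon/2$. Take $h$ equal to $\varepsilon/(Mr^2)$ divided by a sufficiently large multiple of $\log(WMr/\varepsilon)$. Then $8hMr\le\varepsilon/2$ and $|\mathcal L|\le\varepsilon$, while $T=O((W/h)^{12})$ is polynomial. To enforce the size bound when (4) fails, return the empty set whenever $|\mathcal L|>\varepsilon$. Finally, the algorithm simulates at most $T^2$ test clients for $T$ rounds, which takes $\operatorname{poly}(T)$ operations. □
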